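\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\CC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title{\textbf{Full-Aperture Level-Set Inversion for the Wave Equation: Sharp Stability, Posterior Contraction and Global Convergence for Visible or Weak-Contrast Inclusions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geometric full-waveform inversion seeks the interface between two known materials. We study it in two and three dimensions, with sources and receivers surrounding the target, a causal wavelet whose onset has finite order at least $14$, and a sufficiently long but fixed recording time. The true inclusion is smooth. Either each of its boundary points is visible by a direct specular reflection, and the contrast is arbitrary, or its shape and topology are arbitrary, and the contrast is below a threshold depending on the shape. We show that one linear functional of the waveform residual is comparable to the misclassified volume weighted by the distance to the interface. This holds simultaneously for all measurable media with values between the two phases, and gives global H\"older stability in $L^1$ with the optimal exponent $1/2$. Under the same assumptions we draw two consequences. The unsmoothed Bayesian level-set posterior contracts at a polynomial rate for every Gaussian prior whose Cameron--Martin space contains a smooth defining function of the inclusion. A level-set iteration with two frequency levels and suitably chosen parameters reaches accuracy $O(\delta^{1/2})$ at noise level $\delta$, from every initial shape.
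\end{abstract}

\section{Introduction}
Full-waveform inversion (FWI) estimates a medium by fitting simulated waves to recorded ones. When the medium consists of two known materials, the unknown is a set. Describing this set by the sign of a function leaves its topology free \cite{Santosa}, and placing a Gaussian prior on the function gives the Bayesian level-set method \cite{ILS}.

Yan, Pei, Zheng and Wei \cite{YPZW} developed this method for the damped wave equation. They proved that the posterior exists and depends continuously on the data. Because different geometries may explain the same waveforms, they approximate it by following several modes from low to high frequencies. Three questions remain. How different can two geometries with nearly equal waveforms be? Does the posterior find the true inclusion, and how fast? Can frequency continuation be guaranteed to reach it without a good initial guess?

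These questions share one obstacle. \emph{The sets produced by a level-set prior or iteration obey no uniform regularity bound, so the true inclusion has to be compared with arbitrarily rough competitors.} Existing stability estimates do not cover this comparison. The H\"older estimate of Stefanov and Uhlmann \cite{SU} concerns smooth simple metrics. The Lipschitz formula of Liu and Oksanen \cite{LO} recovers a low-pass part of a smooth speed. For discontinuous speeds, Oksanen \cite{Oksanen} locates an inclusion by travel times, and Beretta, de Hoop, Francini and Vessella \cite{BdHFV} prove Lipschitz stability within a finite-dimensional class of polyhedral interfaces.

On the statistical side, the closest result is that of Afkham, Knudsen, Rasmussen and Tarvainen \cite{AKRT}, which builds on \cite{MNP}. It treats a smoothed level-set map and a prior rescaled with the noise, and requires a stability estimate, verified there for quantitative photoacoustics. Frequency continuation goes back to \cite{Bunks,Chen}. The recent sharp analysis of Wang and Liao \cite{WL} is one-dimensional and assumes an accurate initial guess. Convexification methods \cite{KLNR} obtain global convergence by replacing the waveform misfit with a Carleman-weighted functional.

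Our starting point is the following. Let $D=\{\phi_*\ge0\}$ be the true inclusion, and let $0\le\theta\le1$ be the phase fraction of a competing medium. Then
\begin{equation}\label{eq:E}
E(\theta):=\int\phi_*\,(\one_D-\theta)\,dx=\int|\phi_*|\,|\theta-\one_D|\,dx
\end{equation}
is affine in $\theta$ and vanishes only at $\one_D$. This observation is classical in the Markov moment problem \cite{KN} and in bang-bang control \cite{CWW}. We prove that $E(\theta)$ can be read off, up to a constant factor, from one linear functional of the nonlinear wave data. Low frequencies give a functional whose sensitivity approximates $\phi_*$, by Calder\'on's products of harmonic functions \cite{Calderon}. Approximation is not enough, since the sensitivity must vanish \emph{exactly} on the interface. The main step is to achieve this by a convergent series of corrections, made of reflected waves of increasing frequency.

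All results assume full-aperture data, a wavelet with onset of finite order, and a smooth inclusion that is either specularly visible or of weak contrast (Assumptions~\ref{as:1} and~\ref{as:2}). The recording time and the constants depend on the inclusion, but not on the competitor or the accuracy sought. We prove the following.
\begin{itemize}
\item The data map $F$ satisfies $\|\theta-\one_D\|_{L^1}\le C\|F(\theta)-F(\one_D)\|^{1/2}$ for every measurable $0\le\theta\le1$ supported in the region of interest. The exponent is optimal (Theorem~\ref{thm:main}).
\item The posterior built from a fixed Gaussian prior, the sharp level-set map and finitely many noisy samples contracts at a polynomial rate. The only condition on the prior is that its Cameron--Martin space contain $\phi_*$ (Theorem~\ref{thm:post}).
\item The tangential cone condition holds at the true medium without any discretization (Theorem~\ref{thm:cone}). For suitable parameters, a level-set iteration with one branch and two frequency levels converges from every initial function (Theorem~\ref{thm:alg}).
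\end{itemize}

Section~\ref{sec:forward} collects estimates for the forward problem. Section~\ref{sec:stab} proves the stability theorem. Sections~\ref{sec:post} and~\ref{sec:alg} treat the posterior and frequency continuation, and Section~\ref{sec:concl} concludes. The appendix constructs the high-frequency waves.

\section{Forward problem and uniform estimates for the wave equation}\label{sec:forward}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. As in \cite{YPZW}, waves satisfy a homogeneous Dirichlet condition on a part of $\partial\Omega$ of positive measure and a homogeneous Neumann condition on the rest. Let $V\subset H^1(\Omega)$ be the corresponding energy space and $V^*$ its dual.

\begin{assumption}\label{as:1}
Sources and receivers range over the boundary $\Sigma$ of a smooth convex domain $O\Subset\Omega$. The region of interest $K\subset O$ is compact and convex. The damping $\sigma\in L^\infty(\Omega)$ is nonnegative and vanishes near $\overline O$. The contrast satisfies $\gamma>-1$ and $\gamma\ne0$. The real wavelet $w$ vanishes for $t<0$, decays exponentially with its derivatives, and has the form
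\[
w(t)=t^mw_0(t)\quad(t\ge0),\qquad w_0\in C^\infty([0,\infty)),\quad w_0(0)\neq0,
\]
for an integer $m\ge14$.
\end{assumption}

An example of $w$ is a Ricker pulse switched on at $t=0$ and convolved with the causal filter $t^{13}e^{-t}$.

Let $\Theta$ be the set of measurable $\theta:\Omega\to[0,1]$ that vanish outside $K$, and put $\mu_\theta=1+\gamma\theta$. For $y\in\Sigma$, let $u^y_\theta$ be the causal solution of
\[
\mu_\theta u_{tt}+\sigma u_t-\Delta u=w(t)\delta_y .
\]
After subtraction of the known background wave, the data are
\[
F(\theta)(y,z,t)=u^y_\theta(z,t)-u^y_0(z,t),\qquad y,z\in\Sigma .
\]
We write $\HH_T=L^2(\Sigma\times\Sigma\times(0,T))$, with norm $\|\cdot\|_T$, and extend its elements by zero to later times.

Interior elliptic regularity and the embedding $H^2\subset L^\infty$ give, for open sets $O'\Subset O''$ and $k\ge1$,
\begin{equation}\label{eq:ell}
\sum_{i\le2}k^{-i}\|\nabla^iv\|_{L^2(O')}+k^{-d/2}\|v\|_{L^\infty(O')}
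\le C\bigl(\|v\|_{L^2(O'')}+k^{-2}\|\Delta v\|_{L^2(O'')}\bigr).
\end{equation}
A hat denotes the Laplace transform in time, and $\jb s=1+|s|$. Let $R_\theta(s)=(-\Delta+s^2\mu_\theta+s\sigma)^{-1}$. Let $G^y$ be the Green function of $-\Delta$ with pole $y$, which is bounded in $L^2(\Omega)$ for $y$ near $\Sigma$. Then $\hat u^y_\theta=\hat w\,G^y_\theta$, where
\begin{equation}\label{eq:green}
G^y_\theta(s)=G^y-R_\theta(s)\bigl[(s^2\mu_\theta+s\sigma)G^y\bigr]
\end{equation}
is the symmetric kernel of $R_\theta(s)$. Fix an open set $O_1$ with $K\subset O_1\Subset O$.

\begin{lemma}\label{lem:green}
Let $c>0$. Uniformly for $\theta\in\Theta$, $y\in\Sigma$ and $s\in[0,1]\cup\{\operatorname{Re}s\ge c\}$,
\[
\|R_\theta(s)\|_{V^*\to V}+\|G_\theta^y\|_{L^2(\Omega)}\le C\jb s,\qquad
|G^y_\theta|+|\nabla_xG^y_\theta|+|\nabla_yG^y_\theta|\le C\jb s^4\quad\text{on }O_1 .
\]
\end{lemma}

\begin{proof}
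Let $v=R_\theta(s)f$. Testing with $\bar s\bar v$ and taking real parts gives
\[
\operatorname{Re}s\,\bigl(\|\nabla v\|^2+|s|^2\|\mu_\theta^{1/2}v\|^2\bigr)\le|s|\,|\jb{f,\bar v}| .
\]
Hence $\|v\|_V\le C\jb s\|f\|_{V^*}$ and $\jb s\|v\|_{L^2}\le C\|f\|_{L^2}$ when $\operatorname{Re}s\ge c$. For $s\in[0,1]$ these bounds follow from Poincar\'e's inequality. Now \eqref{eq:green} gives the $L^2$ bound on $G_\theta^y$ for all $y$ near $\Sigma$.

By \eqref{eq:ell} with $k=\jb s$, we have $|G_\theta^y|\le C\jb s^{5/2}$ near $\overline{O_1}$. Finally, apply the gradient estimate $|\nabla v|\le C(r^{-1}\sup|v|+r\sup|\Delta v|)$ on balls of radius $r\sim\jb s^{-1}$, in $x$ and, by symmetry, in $y$.
\end{proof}

Let $\mathcal K_\theta(x;y,z,t)$ be the function with Laplace transform $-\gamma s^2\hat w\,G_\theta^y(x)G_\theta^z(x)$. Define the linearization and its remainder by
\[
F'(\theta)\eta=\int_K\mathcal K_\theta(x;\cdot)\,\eta(x)\,dx,\qquad
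Q(\theta',\theta)=F(\theta')-F(\theta)-F'(\theta)(\theta'-\theta).
\]

\begin{lemma}\label{lem:F}
Let $\theta,\theta'\in\Theta$ and $\eta=\theta'-\theta$. For every $c>0$, uniformly in $y,z\in\Sigma$ and $t\ge0$,
\begin{align}
\|\mathcal K_\theta(\cdot\,;y,z,t)\|_{C^1(K)}&\le C_ce^{ct},\label{eq:K}\\
|F(\theta')-F(\theta)|+|\nabla_{y,z,t}(F(\theta')-F(\theta))|&\le C_ce^{ct}\|\eta\|_{L^1},\label{eq:lip}\\
|Q(\theta',\theta)|&\le C_ce^{ct}\|\eta\|_{V^*}^2 .\label{eq:Q}
\end{align}
Moreover, $|\hat Q(\tau)|\le C\tau^4|\hat w(\tau)|\,\|\eta\|^2_{V^*}$ for $0<\tau\le1$. The constants do not depend on $\theta,\theta'$.
\end{lemma}

\begin{proof}
The resolvent identity $G^y_{\theta'}-G_\theta^y=-\gamma s^2R_{\theta'}(\eta G^y_\theta)$ gives
\[
\hat F(\theta')-\hat F(\theta)=-\gamma s^2\hat w\int\eta\,G_\theta^yG_{\theta'}^z\,dx,\qquad
\hat Q=\gamma^2s^4\hat w\int\eta\,G_\theta^y\,R_{\theta'}(\eta G^z_\theta)\,dx .
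\]
We have $\|\eta G_\theta^y\|_{V^*}\le C\|G^y_\theta\|_{C^1(O_1)}\|\eta\|_{V^*}$. Lemma~\ref{lem:green} therefore yields $|\hat Q|\le C|s|^4\jb s^9|\hat w|\,\|\eta\|_{V^*}^2$, which contains the last assertion. The transforms in \eqref{eq:K} and \eqref{eq:lip} are bounded by $C\jb s^{11}|\hat w|$ and $C\jb s^{11}|\hat w|\,\|\eta\|_{L^1}$, respectively. Since $|\hat w|\le C\jb s^{-15}$, all of these are integrable on $\operatorname{Re}s=c$. Laplace inversion completes the proof.
\end{proof}

\section{Geometric inverse problem and global stability}\label{sec:stab}
We first describe the admissible inclusions. We then construct the high- and low-frequency parts of the functional that measures $E$, and combine them.

\subsection{Level-set geometry}
Let $\phi_*\in C^\infty(\R^d)$. Suppose that $D=\{x\in K:\phi_*(x)\ge0\}$ is a nonempty subset of the interior of $K$, and that $\nabla\phi_*\ne0$ on $\Gamma=\{x\in K:\phi_*(x)=0\}=\partial D$. Then $|\phi_*|$ is comparable to $\operatorname{dist}(\cdot,\Gamma)$ on $K$. We put $\theta_*=\one_D$ and use the subscript $*$ for objects belonging to this medium.

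A point $x_0\in\Gamma$ is \emph{visible} if there are unit vectors $\omega,\omega'$, transversal to $\Gamma$ at $x_0$ and with opposite tangential components, such that the half-lines $\{x_0-r\omega:r>0\}$ and $\{x_0-r\omega':r>0\}$ miss $D$. Both vectors may be the inward normal.

\begin{assumption}\label{as:2}
The inclusion is as above, and one of the following holds.
\begin{itemize}
\item[(V)] Every point of $\Gamma$ is visible. The contrast is arbitrary.
\item[(W)] $|\gamma|\le\gamma_0$, where $\gamma_0>0$ is the constant fixed in the proof of Theorem~\ref{thm:trace}. It depends on $D$ and the acquisition. No further condition is placed on $D$.
\end{itemize}
\end{assumption}

Condition (V) holds whenever all outward normal rays miss $D$. It also holds for a union of disjoint planar convex bodies if, from each boundary point of one body, the others subtend a total angle less than $\pi/2$. Condition (W) allows cavities, holes and nested components. Neither condition excludes rays trapped by total reflection.

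The first lemma shows that the remainder $Q$ is controlled by the first power of $E$.

\begin{lemma}\label{lem:layer}
For $\theta\in\Theta$, $\eta=\theta-\theta_*$ and $f\in H^1(O)$,
\[
\int|\eta f|\,dx\le CE(\theta)^{1/2}\|f\|^{1/2}_{L^2(O)}\|f\|^{1/2}_{H^1(O)} .
\]
In particular, $\|\eta\|^2_{L^1}+\|\eta\|_{V^*}^2\le CE(\theta)$.
\end{lemma}

\begin{proof}
Use normal coordinates $(x',n)\in\Gamma\times(-n_0,n_0)$ in a collar of $\Gamma$, and put $\ell(x')=\int|\eta|\,dn$. Since $|\eta|\le1$, we have $\ell^2/4\le\int|n\eta|\,dn$, so $\|\ell\|^2_{L^2(\Gamma)}\le CE(\theta)$. Also
\[
\sup_n|f|^2\le C\int\bigl(|f|^2+|f\,\partial_nf|\bigr)\,dn .
\]
The Cauchy--Schwarz inequality on $\Gamma$ gives the claim in the collar. Outside the collar, $|\eta|^2\le C|\phi_*\eta|$, and Cauchy--Schwarz applies directly.
\end{proof}

Although $\mu_*$ jumps, waves in the true medium are smooth along $\Gamma$.

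\begin{lemma}\label{lem:tan}
Let $k\ge1$. Suppose that $v_0,\dots,v_{J+1}$ have norm at most one in $L^2(O_1)$ and that $\Delta v_j=k^2\mu_*v_{j+1}$ in $O_1$ for $j\le J$. Then $\|v_0\|_{C^J(\Gamma)}\le C_Jk^{J+d/2}$, uniformly for bounded $\gamma$.
\end{lemma}

\begin{proof}
Let $\mathcal V^i$ denote any product of $i$ smooth vector fields tangent to $\Gamma$. Such fields commute with multiplication by $\mu_*$. Hence $\Delta\mathcal V^iv_j$ equals $k^2\mu_*\mathcal V^iv_{j+1}$ plus smooth operators of order at most two applied to terms $\mathcal V^{i'}v_j$ with $i'<i$.

We claim that, for $i+j\le J$ and every $O'\Subset O_1$, the left side of \eqref{eq:ell} for $v=\mathcal V^iv_j$ is $O(k^i)$. For $i=0$ this is \eqref{eq:ell}. If it holds below $i$, then locally in $L^2$ the functions $\mathcal V^iv_j$ and $\mathcal V^iv_{j+1}$ are $O(k^i)$, and the commutator terms are $O(k^{i+1})$. Another application of \eqref{eq:ell} closes the induction.
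\end{proof}

Taking $k=\jb s$ and $v_j$ proportional to $(s/k)^{2j}G_*^y$ gives, in the range of Lemma~\ref{lem:green},
\begin{equation}\label{eq:Gtan}
\|G^y_*(s)\|_{C^J(\Gamma)}\le C_J\jb s^{J+3}.
\end{equation}
For $A\in\HH_T$, we call $\Psi_A=F'(\theta_*)^*A$ the \emph{sensitivity} of $A$. By \eqref{eq:K},
\begin{equation}\label{eq:Psi}
\Psi_A(x)=\jb{A,\mathcal K_*(x;\cdot)},\qquad\|\Psi_A\|_{C^1(K)}\le C_T\|A\|_T .
\end{equation}

\subsection{High frequencies: prescribing the sensitivity on the interface}
Put $t_0=1+\operatorname{diam}\Omega$, $T_1=2t_0$ and $P=\mu_*\partial_t^2+\sigma\partial_t-\Delta$. A complex wave $u$ is \emph{admissible} if it is the causal solution of $Pu=f$ for some $f\in C_c^\infty((\Omega\setminus\overline O)\times(0,T_1))$. We write $\|u\|_{\rm ad}=\|f\|_{H^m(0,T_1;L^2)}$.

\begin{lemma}\label{lem:prod}
For admissible $u,u'$ there is a complex-valued $A\in\HH_{T_1}$, bilinear in $(u,u')$, such that
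\[
\Psi_A(x)=\int_0^{T_1}u(x,t)\,u'(x,T_1-t)\,dt\quad(x\in K),\qquad\|A\|_{T_1}\le C\|u\|_{\rm ad}\|u'\|_{\rm ad}.
\]
\end{lemma}

\begin{proof}
Let $v$ be the causal solution of $Pv=f$ in $\Omega\setminus\overline O$ with $v=0$ on $\Sigma$. Let $g=\partial_\nu v|_\Sigma$, where $\nu$ points out of $O$. Energy estimates and $H^2$ regularity near $\Sigma$ bound $g$ in $H^{m-1}(0,T_1;L^2(\Sigma))$ by $C\|u\|_{\rm ad}$. Extending $v$ by zero, we have $P(u-v)=g\delta_\Sigma$. Thus $\hat u=\int_\Sigma G_*^y\hat g(y)\,dy$ in $O$. Define $g'$ from $u'$ in the same way.

Let $B(y,z,\cdot)$ solve $-\gamma\,\partial_t^2w*B=g(y,\cdot)*g'(z,\cdot)$. After $m-1$ differentiations this becomes
\[
w^{(m)}(0+)B+w^{(m+1)}*B=-\gamma^{-1}(\partial_t^{m-1}g)*g'.
\]
This is a Volterra equation of the second kind, so $\|B\|_{T_1}\le C\|u\|_{\rm ad}\|u'\|_{\rm ad}$. Comparing Laplace transforms gives $u*u'=\iint\mathcal K_**B\,dy\,dz$. Take $A(y,z,t)=B(y,z,T_1-t)$.
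\end{proof}

Fix $x_0\in\Gamma$. We choose transversal unit vectors $\omega,\omega'$ with $\omega'_{\rm tan}=-\omega_{\rm tan}$, and exceptional sets $\mathcal N,\mathcal N'$, as follows.

In case (V), take the vectors in the definition of visibility. That condition is open, so we can avoid the critical angle $|\omega_{\rm tan}|^2=1+\gamma$. Put
\[
\mathcal N=\mathcal N'=\Gamma\times(t_0,T_1],\qquad\eps_k=k^{-1/2}.
\]
In case (W), Sard's theorem, applied to the projection of $\Gamma\setminus\{x_0\}$ from $x_0$, shows that almost every line through $x_0$ is everywhere transversal to $\Gamma$. Choose $\omega,\omega'$ so that $x_0+\R\omega$ and $x_0+\R\omega'$ are distinct lines of this kind. Their finitely many other intersections with $\Gamma$ have disjoint neighborhoods $\Gamma_\omega,\Gamma_{\omega'}\subset\Gamma$. Put
\[
\mathcal N=\Gamma_\omega\times[0,T_1],\qquad\mathcal N'=\Gamma_{\omega'}\times[0,T_1],\qquad\eps_k=k^{-1/2}+|\gamma| .
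\]
In both cases,
\begin{equation}\label{eq:sep}
(x,t)\notin\mathcal N\quad\text{or}\quad(x,T_1-t)\notin\mathcal N'\qquad\text{for all }(x,t)\in\Gamma\times[0,T_1].
\end{equation}
Near $X_0=(x_0,t_0)$ we use coordinates $X=(x',t)\in\R^d$ on $\Gamma\times\R$, where $x'$ is the projection onto the tangent space at $x_0$. Write $\check\beta(X)=\int e^{iX\cdot\zeta}\beta(\zeta)\,d\zeta$. The next lemma, proved in Appendix~\ref{app}, provides waves that focus at a prescribed point $Z$.

\begin{lemma}\label{lem:focus}
For every sufficiently small ball $U'$ centered at $X_0$, there are a concentric ball $U\subset U'$ and a ball $\mathcal B$ centered at $(\omega_{\rm tan},-1)$ with the following property. For $\beta\in C_c^\infty(\mathcal B)$ and $k\ge1$ there is a continuous family of admissible waves $u_Z$, $Z\in U$, with $\|u_Z\|_{\rm ad}\le Ck^{m+1+d}$, such that on $\Gamma\times[0,T_1]$
\begin{equation}\label{eq:f1}
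\|\nabla_\Gamma^ju_Z(x,t)\|_{L^2(U,dZ)}\le C_jk^{j+d/2}\qquad(j\ge0).
\end{equation}
Moreover, whenever $(x,t)\in U'$ or $(x,t)\notin\mathcal N$,
\begin{equation}\label{eq:f2}
\bigl\|u_Z(x,t)-\one_{U'}(x,t)\,k^d\check\beta(k(X-Z))\bigr\|_{L^2(U,dZ)}\le C\eps_kk^{d/2}.
\end{equation}
The constants are independent of $k$. In case (W) the statement holds for all small $|\gamma|$, with balls and constants independent of $\gamma$. The same holds for $\omega'$ and $\mathcal N'$.
\end{lemma}

\begin{theorem}\label{thm:trace}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There is an integer $J$ such that every $\psi\in C^J(\Gamma)$ is the trace of a sensitivity: there is $A\in\HH_{T_1}$ with
\[
\Psi_A|_\Gamma=\psi,\qquad\|A\|_{T_1}\le C\|\psi\|_{C^J(\Gamma)} .
\]
\end{theorem}

\begin{proof}
Put $N=2m+2+d$ and $J=2N+2$.

\medskip\noindent\textbf{(i) An approximate inverse at frequency $k$.} We construct $A_k\psi\in\HH_{T_1}$ such that
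\begin{equation}\label{eq:approx}
\begin{gathered}
\|A_k\psi\|_{T_1}\le Ck^N\|\psi\|_\infty,\qquad\|\Psi_{A_k\psi}\|_{C^J(\Gamma)}\le C_1k^J\|\psi\|_\infty,\\
\|\Psi_{A_k\psi}-\psi\|_{L^\infty(\Gamma)}\le C_1\bigl(\eps_k\|\psi\|_\infty+k^{-J}\|\psi\|_{C^J}\bigr).
\end{gathered}
\end{equation}
Here $C_1\ge1$ is independent of $k$, and in case (W) also of $\gamma$. By a partition of unity, we may assume that $\psi$ is supported near one point $x_0$.

Apply Lemma~\ref{lem:focus} to $\omega$ and $\omega'$, with common balls $U\subset U'$. Choose $\beta'=1$ near $(-\omega_{\rm tan},-1)$. Then choose $\beta$ supported very close to $(\omega_{\rm tan},-1)$, with $\int\beta=(2\pi)^{-d}$. The Schwartz function $\varkappa(x',t)=\check\beta(x',t)\check\beta'(x',-t)$ has Fourier transform
\[
(2\pi)^d\int\beta(\zeta)\,\beta'(\xi'-\zeta',\zeta_d-\xi_d)\,d\zeta,
\]
which equals one for small $\xi$. Thus $\varkappa$ has integral one and all its other moments vanish.

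Let $g(x',t)=\psi(x')\chi(t)$, where $\chi$ is smooth, $\int\chi=1$ and $\operatorname{supp}g\subset U$. Let $Z^\dagger$ be the image of $Z$ under $t\mapsto T_1-t$. Define
\[
I(x,t)=k^{-d}\int_Ug(Z)\,u_Z(x,t)\,u'_{Z^\dagger}(x,T_1-t)\,dZ .
\]
By Lemma~\ref{lem:prod}, $\operatorname{Re}\int_0^{T_1}I\,dt$ is the sensitivity of a real element $A_k\psi$ that obeys the first bound in \eqref{eq:approx}. The second bound follows from \eqref{eq:f1}, the Leibniz rule and Cauchy--Schwarz in $Z$.

For the third, let first $X=(x,t)\in U'$. By \eqref{eq:f1}, \eqref{eq:f2} and Taylor's formula,
\begin{align*}
I(x,t)&=k^d\int g(Z)\varkappa(k(X-Z))\,dZ+O(\eps_k\|\psi\|_\infty)\\
&=g(X)+O\bigl(\eps_k\|\psi\|_\infty+k^{-J}\|\psi\|_{C^J}\bigr).
\end{align*}
On the rest of $\Gamma\times[0,T_1]$ we have $g=0$. There, by \eqref{eq:sep} and \eqref{eq:f2}, one of the two factors is $O(\eps_kk^{d/2})$ in $L^2(U)$, so $I=O(\eps_k\|\psi\|_\infty)$. Integration in $t$ proves \eqref{eq:approx}.

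\medskip\noindent\textbf{(ii) Summation over frequencies.} Put $\Lambda=4C_1$. Choose $k_0$, and in case (W) the threshold $\gamma_0$, so that (i) applies and $\eps_{k_0}\le\Lambda^{-N-1}$. Define
\[
k_j=k_0\Lambda^j,\qquad\psi_0=\psi,\qquad\psi_{j+1}=\psi_j-\Psi_{A_{k_j}\psi_j}|_\Gamma .
\]
The numbers $x_j=\|\psi_j\|_\infty$ and $y_j=k_j^{-J}\|\psi_j\|_{C^J}$ satisfy
\[
x_{j+1}\le C_1(\Lambda^{-N-1}x_j+y_j),\qquad y_{j+1}\le C_1\Lambda^{-2N-2}(x_j+y_j).
\]
Hence $z_j=x_j+\Lambda^{N+1}y_j$ obeys $z_{j+1}\le2C_1\Lambda^{-N-1}z_j=\frac12\Lambda^{-N}z_j$. It follows that $\sum_jk_j^Nx_j\le C\|\psi\|_{C^J}$. The series $A=\sum_jA_{k_j}\psi_j$ therefore converges in $\HH_{T_1}$ with the required bound. Since $\psi_j\to0$ uniformly, \eqref{eq:Psi} gives $\Psi_A|_\Gamma=\psi$.
\end{proof}

\subsection{Low frequencies: approximating the level-set function}
With $J$ from Theorem~\ref{thm:trace}, put $\|\Psi\|_{\mathcal X}=\|\Psi\|_{C^1(K)}+\|\Psi\|_{C^J(\Gamma)}$. Fix a smooth $\chi$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$. Since $\hat w$ is holomorphic near zero and not identically zero, $\hat w(\tau)\ne0$ for small $\tau>0$. For such $\tau$ and $T>1$, define the low-frequency filter $\LL:\HH_T\to L^2(\Sigma\times\Sigma)$ by
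\[
(\LL Y)(y,z)=-\frac1{\gamma\tau^2\hat w(\tau)}\int_0^Te^{-\tau t}\chi(t-T)\,Y(y,z,t)\,dt .
\]

\begin{lemma}\label{lem:low}
For every $\eps>0$ there is $b\in L^2(\Sigma\times\Sigma)$ with the following property. Given $\kappa>0$, if $\tau$ is small enough and then $T$ is large enough,
\[
\|\Psi_{\LL^*b}-\phi_*\|_{\mathcal X}\le\eps,\qquad\|\LL Q(\theta',\theta)\|\le\kappa\|\theta'-\theta\|_{V^*}^2\quad\text{for all }\theta,\theta'\in\Theta .
\]
\end{lemma}

\begin{proof}
Choose a real trigonometric polynomial $p$ with $\|p-\phi_*\|_{\mathcal X}\le\eps/2$. Each $e^{i\xi\cdot x}$ is the product of the harmonic functions $e^{(i\xi\pm\xi^\perp)\cdot x/2}$, where $\xi^\perp\perp\xi$ and $|\xi^\perp|=|\xi|$. Continue such a function from $O$ to an element of $V$ by solving the Laplace equation in $\Omega\setminus\overline O$ with the homogeneous conditions on $\partial\Omega$. The result is $\int_\Sigma G^yg(y)\,dy$, where $g$ is the smooth jump of its normal derivative. Taking real parts, we find $b$ with
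\[
p=\iint b(y,z)\,G^yG^z\,dy\,dz\quad\text{in }O .
\]

By definition, $\Psi_{\LL^*b}$ equals $\iint b\,G_*^y(\tau)G_*^z(\tau)\,dy\,dz$ plus the tail
\[
\frac1{\gamma\tau^2\hat w(\tau)}\iint b\int_0^\infty e^{-\tau t}(1-\chi(t-T))\,\mathcal K_*\,dt\,dy\,dz .
\]
By \eqref{eq:green}, $G_*^y(\tau)-G^y$ is $O(\tau)$ in $L^2$, and its Laplacian is $O(\tau^2)$ in $L^\infty(O_1)$. It therefore tends to zero in $C^1(K)$. It is bounded in $C^{J+1}(\Gamma)$ by \eqref{eq:Gtan}, so by interpolation it tends to zero in $\mathcal X$, uniformly in $y$. Thus the first term tends to $p$ in $\mathcal X$ as $\tau\to0$.

By Lemma~\ref{lem:green}, \eqref{eq:Gtan} and inversion on $\operatorname{Re}s=\tau/2$, a time primitive of $\mathcal K_*$ of sufficiently high order has $\mathcal X$-norm at most $C_\tau e^{\tau t/2}$. Integration by parts then bounds the tail in $\mathcal X$ by $C_{b,\tau}e^{-\tau T/2}$. This proves the first inequality.

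In the same way, Lemma~\ref{lem:F} gives $\|\LL Q\|\le(C\tau^2+C_\tau e^{-\tau T/2})\|\theta'-\theta\|^2_{V^*}$, which proves the second.
\end{proof}

\subsection{Stability among all measurable media}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There are $T_0\ge T_1$ and $A\in\HH_{T_0}$, depending on the true medium, such that
\begin{equation}\label{eq:cert}
\tfrac12E(\theta)\le\jb{A,F(\theta_*)-F(\theta)}\le\tfrac32E(\theta)\qquad\text{for every }\theta\in\Theta .
\end{equation}
Consequently,
\begin{equation}\label{eq:holder}
\|\theta-\one_D\|_{L^1}\le C\,\|F(\theta)-F(\one_D)\|_{T_0}^{1/2}\qquad\text{for every }\theta\in\Theta .
\end{equation}
The exponent $1/2$ cannot be increased for any recording time, even if $\theta$ is restricted to indicators of smooth sets.
\end{theorem}

\begin{proof}
Let $\eps>0$. In this proof $C$ does not depend on $\eps$. Apply Lemma~\ref{lem:low} with $\kappa\|b\|\le\eps$ and $T\ge T_1$, and set $T_0=T$. Since $\phi_*=0$ on $\Gamma$, the trace of $\Psi_{\LL^*b}$ has $C^J$ norm at most $\eps$. Theorem~\ref{thm:trace} gives $A'\in\HH_{T_1}$ whose sensitivity has the same trace, with $\|A'\|_{T_1}\le C\eps$. Put $A=\LL^*b-A'$.

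The function $\Psi_A-\phi_*$ vanishes on $\Gamma$. By \eqref{eq:Psi} on the fixed interval $(0,T_1)$, its $C^1(K)$ norm is at most $C\eps$. As $K$ is convex,
\[
|\Psi_A-\phi_*|\le C\eps\operatorname{dist}(\cdot,\Gamma)\le C\eps|\phi_*|\quad\text{on }K .
\]
By Lemma~\ref{lem:low}, \eqref{eq:Q} on $(0,T_1)$, and Lemma~\ref{lem:layer},
\[
|\jb{A,Q(\theta,\theta_*)}|\le(\kappa\|b\|+C\eps)\|\theta-\theta_*\|^2_{V^*}\le C\eps E(\theta).
\]
Therefore
\[
\jb{A,F(\theta_*)-F(\theta)}=\int_K\Psi_A(\theta_*-\theta)\,dx-\jb{A,Q(\theta,\theta_*)}
\]
differs from $E(\theta)$ by at most $C\eps E(\theta)$. Taking $\eps$ small gives \eqref{eq:cert}, and Lemma~\ref{lem:layer} gives \eqref{eq:holder}.

For optimality, let $n$ be the signed distance to $\Gamma$, positive in $D$. For small $r$, put $\eta=\one_{\{-r<n<0\}}-\one_{\{0<n<r\}}$. Up to a null set, $\theta=\theta_*+\eta$ is the indicator of a smooth set, with $\|\eta\|_{L^1}\ge cr$ and $E(\theta)\le Cr^2$. Since $\eta$ is odd in $n$, \eqref{eq:K} gives $\|F'(\theta_*)\eta\|_T\le C_Tr^2$. Together with \eqref{eq:Q} and Lemma~\ref{lem:layer}, this yields $\|F(\theta)-F(\theta_*)\|_T\le C_Tr^2$.
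\end{proof}

\begin{remark}
Since \eqref{eq:cert} is linear in $F$, it can be averaged. For every probability measure $\pi$ on $\Theta$,
\[
\int\|\theta-\one_D\|_{L^1}^2\,\pi(d\theta)\le C\,\Bigl\|\int F(\theta)\,\pi(d\theta)-F(\one_D)\Bigr\|_{T_0}.
\]
Thus no mixture of wrong geometries reproduces the true waveforms, even on average. This applies in particular to the laws of media induced by Gaussian mixtures such as those of \cite{YPZW}.
\end{remark}

\section{Bayesian level-set formulation and posterior contraction}\label{sec:post}
Fix $T\ge T_0$. Partition $\Sigma\times\Sigma\times(0,T)$ into $M$ cells of diameter at most $h$ and measure at most $C_0/M$, and take a point $p_i$ in each cell. Regular arrays of sources, receivers and recording times are of this form. We observe
\[
Y_i=F(\theta_*)(p_i)+\delta\zeta_i,\qquad i=1,\dots,M,
\]
with independent standard normal $\zeta_i$. Put $\delta_M=\delta/\sqrt M$.

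Let $\pi_0$ be a Gaussian measure on $C(K)$ with mean $m_0$. Put $D_\phi=\{x\in K:\phi(x)\ge0\}$ and $\theta_\phi=\one_{D_\phi}$. As in \cite{ILS,YPZW}, the posterior is given by
\[
\frac{d\pi^Y}{d\pi_0}(\phi)\propto\exp\Bigl(-\frac1{2\delta^2}\sum_{i=1}^M|Y_i-F(\theta_\phi)(p_i)|^2\Bigr).
\]

\begin{theorem}\label{thm:post}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and suppose that $\phi_*$ belongs to the Cameron--Martin space of $\pi_0$. Put $p=1/2$. There is $C$, independent of $\delta$, $M$ and $h$, such that for $\delta_M\le1$
\[
\mathbb E\,\pi^Y\Bigl(|D_\phi\,\triangle\,D|>C\bigl(\delta_M^{p/2}+h\bigr)\Bigr)\le3\exp\bigl(-\delta_M^{2p-2}\bigr).
\]
Suppose in addition that $m_0$ belongs to the Cameron--Martin space and that, for some $\alpha>0$, $\pi_0(\|\phi-m_0\|_\infty\le t)\ge\exp(-C't^{-\alpha})$ for $0<t\le1$. Then the same holds with $p=(2+\alpha)/(2+2\alpha)$.
\end{theorem}

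For a Mat\'ern prior the Cameron--Martin space contains every smooth function. With quasi-uniform sampling and fixed noise, the first assertion already gives the rate $M^{-1/8}$.

\begin{proof}
We follow the testing scheme of \cite{GvdV}. Theorem~\ref{thm:main} supplies one test against all alternatives, so no entropy bound is needed. Put $r=\delta_M^p+h^2$ and $\lambda=r^2/\delta_M^2\ge\delta_M^{2p-2}\ge1$.

\medskip\noindent\textbf{(i) Prior mass.} For $g$ in the Cameron--Martin space, with norm $\|g\|_{\rm CM}$, we use the standard inequality \cite{GvdV}
\[
\pi_0(\|\phi-m_0-g\|_\infty\le t)\ge e^{-\|g\|_{\rm CM}^2/2}\,\pi_0(\|\phi-m_0\|_\infty\le t).
\]
Let $R=\delta_M^{p-1}$, so that $R^2\le\lambda$. In the first case take $g=R\phi_*$ and $t=1$. In the second take $g=R\phi_*-m_0$ and $t=\delta_M^{2p-1}$, so that $t^{-\alpha}=R^2$. In both cases the event has mass at least $e^{-C\lambda}$. On it, $\phi$ has the sign of $\phi_*$ wherever $|\phi_*|>C\delta_M^p$. Hence $S=\{\phi:|D_\phi\triangle D|\le Cr\}$ satisfies $\pi_0(S)\ge e^{-C\lambda}$.

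\medskip\noindent\textbf{(ii) The normalizing constant.} Let $\Delta_i=(F(\theta_\phi)-F(\theta_*))(p_i)$. The likelihood ratio is
\[
\ell(\phi)=\exp\Bigl(\delta^{-1}\sum\Delta_i\zeta_i-\tfrac12\delta^{-2}\sum\Delta_i^2\Bigr).
\]
On $S$, \eqref{eq:lip} gives $\delta^{-2}\sum\Delta_i^2\le C\lambda$. By Jensen's inequality, the logarithm of the average of $\ell$ over $S$ is at least $-C\lambda$ plus a centered Gaussian variable of variance at most $C\lambda$. Thus $\int\ell\,d\pi_0\ge e^{-C_2\lambda}$ outside an event of probability at most $e^{-\lambda}$.

\medskip\noindent\textbf{(iii) The test.} Let $a_i$ be the integral over the $i$th cell of the function $A$ in \eqref{eq:cert}. The statistic
\[
\mathcal T=\sum_ia_i\bigl(F(\theta_*)(p_i)-Y_i\bigr)
\]
is Gaussian with variance at most $C_0\|A\|^2\delta_M^2$, and is centered under $\theta_*$. Suppose instead that the data come from a medium with $E(\theta)>Lr\ge Lh^2$. By \eqref{eq:cert}, \eqref{eq:lip} and Lemma~\ref{lem:layer}, the mean of $\mathcal T$ is then at least
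\[
\tfrac12E(\theta)-ChE(\theta)^{1/2}\ge Lr/4,
\]
provided $L$ is large. So the test $\{\mathcal T>Lr/8\}$ has both error probabilities at most $e^{-cL^2\lambda}$. Fubini's theorem and (ii) give
\[
\mathbb E\,\pi^Y\bigl(E(\theta_\phi)>Lr\bigr)\le e^{-cL^2\lambda}+e^{-\lambda}+e^{C_2\lambda-cL^2\lambda}\le3e^{-\lambda}
\]
for large $L$. Lemma~\ref{lem:layer} completes the proof.
\end{proof}

\section{Frequency continuation for level-set inversion}\label{sec:alg}
\subsection{The tangential cone condition}
The standard convergence theory for nonlinear Landweber iteration assumes that the linearization error is a small fraction of the residual \cite{HNS}. We verify this condition between the true medium and any medium with small misfit.

\begin{theorem}\label{thm:cone}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There are $C,\nu>0$ such that
\[
\|Q(\theta_*,\theta)\|_{T_0}\le C\,\|F(\theta)-F(\theta_*)\|_{T_0}^{1+\nu}\qquad\text{for every }\theta\in\Theta .
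\]
\end{theorem}

\begin{proof}
Put $\eta=\theta-\theta_*$ and $\varrho=\|F(\theta)-F(\theta_*)\|_{T_0}$. Then $\varrho$ is bounded on $\Theta$, and $E(\theta)\le C\varrho$ by \eqref{eq:cert}. We may assume $\varrho>0$. By \eqref{eq:Q} and Lemma~\ref{lem:layer}, $\|F'(\theta_*)\eta\|_{T_0}\le C\varrho$.

Let $\|f\|_V\le1$, and let $f_r$ be its mollification on $O$ at a small scale $r$. Lemma~\ref{lem:layer} gives $|\int\eta(f-f_r)|\le C(r\varrho)^{1/2}$. Since $\|f_r\|_{C^J(\overline O)}\le Cr^{-J-2}$, Theorem~\ref{thm:trace} gives $A_r$ with $\Psi_{A_r}=f_r$ on $\Gamma$ and $\|A_r\|_{T_1}\le Cr^{-J-2}$. Then $|f_r-\Psi_{A_r}|\le Cr^{-J-2}|\phi_*|$ on $K$, so
\[
\Bigl|\int\eta f_r\Bigr|\le|\jb{A_r,F'(\theta_*)\eta}|+Cr^{-J-2}E(\theta)\le Cr^{-J-2}\varrho .
\]
Take $\nu=1/(2J+5)$ and $r=c\varrho^\nu$. We obtain $\|\eta\|_{V^*}^2\le C\varrho^{1+\nu}$, and \eqref{eq:Q} applies.
\end{proof}

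\subsection{A globally convergent iteration}
Let $H$ be nondecreasing and $1$-Lipschitz, with $H=0$ on $(-\infty,-1]$, $H(0)=1/2$ and $H=1$ on $[1,\infty)$. The smoothed Heaviside function of \cite{YPZW}, with width one, is an example. We assume deterministic noise, $\|Y-F(\theta_*)\|_T\le\delta$, with $T\ge T_0$.

The first level uses $F_1=\LL F$, $Y_1=\LL Y$ and a tolerance $\delta_1$. The second uses the restrictions $F_2,Y_2$ of $F,Y$ to $(0,T_0)$ and the tolerance $\delta_2=\delta$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} Level-set iteration with two frequency levels
\smallskip\hrule\smallskip
\noindent\textbf{Input:} data $Y$, any measurable $\phi:K\to\R$, and step sizes $\lambda_1,\lambda_2>0$.

\noindent\textbf{For} $i=1,2$:
\begin{enumerate}
\item[(a)] Truncate the values of $\phi$ to $[-1,1]$.
\item[(b)] While $\theta=\one_KH(\phi)$ satisfies $\|F_i(\theta)-Y_i\|>5\delta_i$, update
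\[
\phi\leftarrow\phi-\lambda_i\,F_i'(\theta)^*\bigl(F_i(\theta)-Y_i\bigr).
\]
\end{enumerate}
\noindent\textbf{Output:} $\widehat D=\{x\in K:\phi(x)\ge0\}$.
\smallskip\hrule\medskip

The update is the level-set gradient step with the factor $H'(\phi)$ omitted, which lets components appear away from the current interface. It is a Landweber iteration in a dual variable, and we use the Bregman-distance argument for such iterations; see \cite{JW}.

\begin{theorem}\label{thm:alg}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Choose, in this order, $\delta_1$ small, $\tau$ small, $T$ large, and $\lambda_1,\lambda_2$ small, with thresholds depending on the true medium. Then there are $C,\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and every initial function, Algorithm~1 stops after at most $C\delta^{-2}$ updates and
\[
|\widehat D\,\triangle\,D|\le C\delta^{1/2}.
\]
\end{theorem}

\begin{proof}
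\noindent\textbf{(i) Descent.} Define
\[
B(\phi)=\int_{K\setminus D}\int_{-\infty}^{\phi(x)}H(v)\,dv\,dx+\int_D\int_{\phi(x)}^\infty(1-H(v))\,dv\,dx .
\]
Its $L^2$ gradient is $\theta-\theta_*$, which is $1$-Lipschitz in $\phi$. Moreover,
\begin{equation}\label{eq:B}
\tfrac12\|\theta-\theta_*\|_{L^2}^2\le B(\phi),\qquad B(\phi)\le2\|\theta-\theta_*\|_{L^1}\quad\text{if }|\phi|\le1 .
\end{equation}
By \eqref{eq:K} we can take $\lambda_i\|F_i'(\theta)\|^2\le1/2$ on $\Theta$. Let $r=F_i(\theta)-Y_i$, and let $Q_i$ be the remainder of $F_i$. Then
\[
e:=F_i'(\theta)(\theta-\theta_*)-r=Q_i(\theta_*,\theta)+Y_i-F_i(\theta_*).
\]
Whenever $\|e\|\le\|r\|/2$, the updated function $\phi^+$ satisfies
\begin{equation}\label{eq:desc}
B(\phi^+)\le B(\phi)-\lambda_i\jb{r+e,r}+\tfrac14\lambda_i\|r\|^2\le B(\phi)-\tfrac14\lambda_i\|r\|^2 .
\end{equation}
By Theorem~\ref{thm:cone}, \eqref{eq:lip} and \eqref{eq:B}, there is $B_0>0$ such that $B(\phi)\le B_0$ implies
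\begin{equation}\label{eq:basin}
\|Q_2(\theta_*,\theta)\|\le\tfrac14\|F_2(\theta)-F_2(\theta_*)\| .
\end{equation}
The number $B_0$ does not depend on the parameters of the first level.

\medskip\noindent\textbf{(ii) The first level.} Let $\eps>0$ and take $b$ from Lemma~\ref{lem:low}. Given $\delta_1$, choose $\tau,T$ as in that lemma, so that $\|Q_1\|\le\delta_1$ on $\Theta\times\Theta$. Choose $\delta_0\le1$ with $\|\LL\|\delta_0\le\delta_1$. Then $\|e\|\le2\delta_1\le\|r\|/2$ at every update. Since initially $B\le2|K|$, \eqref{eq:desc} bounds the number of updates independently of $\delta$ and of the initial function.

At exit, $\|\LL F'(\theta_*)(\theta-\theta_*)\|\le7\delta_1$, and hence
\[
E(\theta)\le\eps|K|+\Bigl|\int_K\Psi_{\LL^*b}\,(\theta-\theta_*)\,dx\Bigr|\le\eps|K|+7\delta_1\|b\| .
\]
Truncation does not change $\theta$. So if $\eps$ and then $\delta_1$ are small, Lemma~\ref{lem:layer} and \eqref{eq:B} show that the second level starts with $B\le B_0$.

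\medskip\noindent\textbf{(iii) The second level.} If $B\le B_0$ and $\|r\|>5\delta$, then \eqref{eq:basin} gives
\[
\|e\|\le\tfrac14(\|r\|+\delta)+\delta\le\tfrac12\|r\| .
\]
By \eqref{eq:desc}, $B$ remains at most $B_0$ and drops by at least $\lambda_2\delta^2$ at each update. The level therefore ends within $C\delta^{-2}$ updates, with $\|F(\theta)-F(\theta_*)\|_{T_0}\le6\delta$. Finally, $|\widehat D\triangle D|\le2\|\theta-\theta_*\|_{L^1}\le C\delta^{1/2}$ by \eqref{eq:holder}.
\end{proof}

\section{Conclusions}\label{sec:concl}
Under Assumptions~\ref{as:1} and~\ref{as:2}, one linear functional of a finite record separates the true inclusion from every measurable medium with values between the two phases. This gives H\"older stability with the optimal exponent, polynomial contraction of the sharp level-set posterior, and global convergence of a two-level continuation scheme. In this setting, modes that represent substantially different geometries lose their posterior mass as the data improve.

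Several questions are not settled here. We do not treat surface-only acquisition, which is used in the experiments of \cite{YPZW}, or strong contrasts with hidden boundary points. The time $T_0$, the threshold $\gamma_0$ and the algorithmic parameters are not explicit. The contraction rates are not claimed to be minimax, and our results do not address the accuracy of local Laplace covariances.

\appendix
\section{Construction of the focusing waves}\label{app}
This appendix proves Lemma~\ref{lem:focus}. The ansatz is classical geometric optics. Its errors are estimated in operator norm over a whole family of incident waves, which gives pointwise bounds on $\Gamma$ without any analysis of glancing rays.

\subsection{Oscillatory integrals}
We use H\"ormander's theorem \cite{Hormander} in the following form. Let $\Phi(X,\zeta)$ be real and smooth, with $X,\zeta\in\R^d$, and suppose that $\det\partial_X\partial_\zeta\Phi\ne0$ on the support of $a\in C_c^\infty$. Then
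\begin{equation}\label{eq:hor}
c\longmapsto\int e^{ik\Phi(X,\xi/k)}a(X,\xi/k)\,c(\xi)\,d\xi
\end{equation}
is bounded on $L^2(\R^d)$ uniformly in $k\ge1$. The bound involves finitely many derivatives of $a$ and is locally uniform in $\Phi\in C^\infty$. We call such phases nondegenerate.

Let $\CC\subset\R^d$ be a small closed ball centered at $\omega$. Let $\xi\in k\CC$ and $\hat\xi=\xi/|\xi|$. For a family $g_\xi(x,t)$, let $[g]$ be the norm of $c\mapsto\int c(\xi)g_\xi\,d\xi$ from $L^2(k\CC)$ to $L^2(dx\,dt)$. Two kinds of terms occur.

A \emph{ray term} is the restriction to one material of $a(x,t,\xi/k)e^{i(S(x,\xi)-t|\xi|)}$, with $S$ nondegenerate and homogeneous of degree one in $\xi$. By \eqref{eq:hor} at fixed $t$, it satisfies $[g]\le C$.

Near a point of $\Gamma$, let $n$ be a signed distance to $\Gamma$, and let $\Phi(X,\xi)$ be the restriction of $S-t|\xi|$ to $\Gamma\times\R$. A \emph{layer term} has the form
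\[
\one_{\{n>0\}}\,a(X,n,\xi/k)\,(kn)^je^{-\lambda(x',\xi)n}e^{i\Phi(X,\xi)},
\]
with $\Phi$ nondegenerate and $\lambda>0$ smooth and homogeneous of degree one. At fixed $n$, \eqref{eq:hor} gives the bound $Ce^{-ckn}$. Hence $[g]\le Ck^{-1/2}$. For both kinds, each time derivative costs a factor $k$.

\subsection{The approximate wave}
Where $\sigma=0$ and $\mu_*=\mu$ is constant, the equations
\begin{equation}\label{eq:go}
|\nabla S|^2=\mu|\xi|^2,\qquad2\mu|\xi|\,\partial_ta+2\nabla S\cdot\nabla a+a\Delta S=0
\end{equation}
imply that $P(ae^{i(S-t|\xi|)})=(Pa)e^{i(S-t|\xi|)}$, which is again a ray term. We start from the solution
\[
a_0\bigl(x-x_0-(t-t_0)\hat\xi\bigr)\,e^{i(x\cdot\xi-t|\xi|)},
\]
where $a_0$ is a bump function with small support and $a_0(0)=1$.

\paragraph{One crossing.} Suppose that a ray term with amplitude $a_{\rm i}$ meets $\Gamma$ transversally, traveling towards $n>0$, where the coefficient is $\mu_+$. On $\Gamma$ put
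\[
p_{\rm i}=\partial_nS>0,\quad p_{\rm t}=\bigl(\mu_+|\xi|^2-|\nabla_\Gamma S|^2\bigr)^{1/2},\quad
a_{\rm r}=\frac{p_{\rm i}-p_{\rm t}}{p_{\rm i}+p_{\rm t}}\,a_{\rm i},\quad a_{\rm t}=\frac{2p_{\rm i}}{p_{\rm i}+p_{\rm t}}\,a_{\rm i}.
\]
The critical angle is excluded, so either $p_{\rm t}>0$ or $p_{\rm t}=i\lambda$ with $\lambda>0$.

The reflected wave in $n<0$ is obtained by solving \eqref{eq:go} locally along characteristics. Its phase equals $S$ on $\Gamma$ and has normal derivative $-p_{\rm i}$, and its amplitude equals $a_{\rm r}$ on $\Gamma$. If $p_{\rm t}>0$, the transmitted wave in $n>0$ is obtained in the same way from $p_{\rm t}$ and $a_{\rm t}$. At a transversal point, the eikonal equation makes $\nabla S$ and $\nabla_X\Phi=(\nabla_{x'}S,-|\xi|)$ smooth invertible functions of each other. Hence $\Phi$ and the new phases are nondegenerate near the crossing.

If $p_{\rm t}=i\lambda$, the transmitted wave is $a_{\rm t}\chi_1(n)e^{-\lambda n}e^{i\Phi}$ in $n>0$, where $\chi_1$ is a cutoff equal to one near zero. When $P$ is applied, the coefficient of order $k^2$ at $n=0$ is $-\mu_+|\xi|^2-\lambda^2+|\nabla_\Gamma S|^2=0$. The result is therefore $k$ times a finite sum of layer terms.

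We have $a_{\rm i}+a_{\rm r}=a_{\rm t}$ and $p_{\rm i}(a_{\rm i}-a_{\rm r})=p_{\rm t}a_{\rm t}$. So the three waves together are continuous, and their normal derivative jumps only by a term $b(X,\hat\xi)e^{i\Phi}$ of order zero. We subtract
\[
\one_{\{n>0\}}\,b\,\chi_1(n)\,n\,e^{-|\xi|n}e^{i\Phi},
\]
whose image under $P$ in $n>0$ is also $k$ times a sum of layer terms. The resulting function is $C^1$ and piecewise smooth, and its trace is $a_{\rm t}e^{i\Phi}$.

\paragraph{Case (V).} The packet reaches $x_0$ without meeting $D$. Fix a ball about $x_0$ in which the construction above is valid. Choose $\rho>0$ so small that rays issued near $x_0$ stay in this ball for time $2\rho$, and require $U'\subset\{|t-t_0|<\rho\}$. If $\operatorname{supp}a_0$ and $\CC$ are small enough, one crossing defines a function $W_\xi$ for $t\in I=[0,t_0+\rho]$. Its trace on $\Gamma\times I$ is supported in $U'$.

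\paragraph{Case (W).} We follow the transmitted wave through all crossings of the line $x_0+\R\omega$ with $\Gamma$. These are finitely many and transversal, so the construction depends smoothly on $\gamma$. At $\gamma=0$ the transmitted wave is the original packet and $a_{\rm r}=0$. Thus, for small $|\gamma|$, the transmitted phases are smooth and nondegenerate on each section of a fixed tube about the line in $\Omega$, and the reflected amplitudes are $O(\gamma)$ in $C^\infty$.

We cut off each reflected wave inside a fixed ball in which it is defined, with a cutoff equal to one near its crossing point. This produces an error equal to $\gamma k$ times ray terms. If $\operatorname{supp}a_0$, $\CC$ and $|\gamma|$ are small enough, we obtain $W_\xi$ for $t\in I=[0,T_1]$, with trace supported in $U'\cup\mathcal N$.

\medskip
In both cases, take $\chi_0\in C_c^\infty(\Omega)$ equal to one near $\overline O$ and supported where $\sigma=0$. Then
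\[
P(\chi_0W_\xi)=f_\xi+r_\xi,\qquad f_\xi=-2\nabla\chi_0\cdot\nabla W_\xi-W_\xi\Delta\chi_0,\qquad r_\xi=\chi_0PW_\xi,
\]
and the estimates for ray and layer terms give, on $I$,
\begin{equation}\label{eq:res}
[\partial_t^jf]\le C_jk^{j+1},\qquad[\partial_t^jr]\le C_j\eps_kk^{j+1}.
\end{equation}
By the choice of $t_0$, the function $\chi_0W_\xi$ vanishes near $t=0$, and $f_\xi$ also vanishes near the right end of $I$. Extended by zero, $f_\xi$ belongs to $C_c^\infty((\Omega\setminus\overline O)\times(0,T_1))$.

\subsection{Exact waves}
Let $v_\xi$ be the causal solution of $Pv_\xi=f_\xi$. The wave $u_\xi=i|\xi|^{-1}\partial_tv_\xi$ is admissible. For $\|c\|_{L^2(k\CC)}=1$, put
\[
u=\int c\,u_\xi\,d\xi,\qquad e=\int c\,i|\xi|^{-1}\partial_t(\chi_0W_\xi-v_\xi)\,d\xi .
\]
Both are first time derivatives of causal waves whose sources are controlled by \eqref{eq:res}, with an extra factor $k^{-1}$. The energy inequality $\|\partial_tv(t)\|_{L^2}\le C\int_0^t\|Pv\|_{L^2}$, applied to these waves and their time derivatives, gives for all $j\ge0$
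\[
\|\partial_t^ju(t)\|_{L^2}\le C_jk^j\quad(t\le T_1),\qquad\|\partial_t^je(t)\|_{L^2}\le C_j\eps_kk^j\quad(t\in I).
\]
In $O$ we have $\Delta u=\mu_*\partial_t^2u$. Lemma~\ref{lem:tan}, applied to the functions $k^{-2j}\partial_t^{2j}u(t)$, gives $|\nabla_\Gamma^ju|\le C_jk^{j+d/2}$ on $\Gamma$.

Next, \eqref{eq:res} gives $\|Pe(t)\|_{L^2}\le\int_0^t\|\partial_tPe\|_{L^2}\le C\eps_kk^2$. Hence $\|\Delta e(t)\|_{L^2(O)}\le C\eps_kk^2$, and \eqref{eq:ell} yields $|e|\le C\eps_kk^{d/2}$ on $\Gamma\times I$.

On $\Gamma$ we also have $i|\xi|^{-1}\partial_tW_\xi=W_\xi+O(k^{-1})$. Taking the supremum over $c$ at a fixed point $(x,t)$ with $x\in\Gamma$, we conclude that
\begin{equation}\label{eq:dual}
\begin{aligned}
\|\nabla_\Gamma^ju_\xi(x,t)\|_{L^2(k\CC,d\xi)}&\le C_jk^{j+d/2}&&(t\le T_1),\\
\|u_\xi(x,t)-W_\xi(x,t)\|_{L^2(k\CC,d\xi)}&\le C\eps_kk^{d/2}&&(t\in I).
\end{aligned}
\end{equation}

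\subsection{Focusing}
On $U'$ we have $W_\xi=a_{\rm t}(X,\hat\xi)e^{i\Phi(X,\xi)}$, with $a_{\rm t}(X_0,\cdot)\ne0$. Since $\Phi$ is nondegenerate and $U'$ and $\CC$ are small, the map
\begin{equation}\label{eq:kur}
\xi\longmapsto\zeta=\int_0^1\nabla_X\Phi\bigl(Z+r(X-Z),\xi\bigr)\,dr
\end{equation}
is a diffeomorphism of $\CC$ onto its image for all $X,Z\in U'$. Also $\nabla_X\Phi(X_0,\omega)=(\omega_{\rm tan},-1)$, up to $O(\gamma)$ in case (W). We can therefore choose $U$ and $\mathcal B$, uniformly for small $|\gamma|$ in case (W), so that for $Z$ near $\overline U$ the amplitude $a_{\rm t}(Z,\cdot)$ is bounded away from zero and $\overline{\mathcal B}\subset\nabla_X\Phi(Z,\operatorname{int}\CC)$. Define
\[
q(Z,\xi)=\frac{\beta(\nabla_X\Phi(Z,\xi))\,|\det\partial_\xi\nabla_X\Phi(Z,\xi)|}{a_{\rm t}(Z,\hat\xi)}\quad(\xi\in\CC),\qquad
u_Z=\int_{k\CC}q(Z,\xi/k)\,e^{-i\Phi(Z,\xi)}\,u_\xi\,d\xi .
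\]
Since $\|u_\xi\|_{\rm ad}\le Ck^{m+1}$, we have $\|u_Z\|_{\rm ad}\le Ck^{m+1+d}$.

By \eqref{eq:hor}, the integral defining $u_Z$ is a uniformly bounded operator from $L^2(k\CC)$ to $L^2(U)$. The first line of \eqref{eq:dual} thus gives \eqref{eq:f1}. The second allows us to replace $u_\xi$ by $W_\xi$ in \eqref{eq:f2}, because every point considered there has $t\in I$.

Outside $U'\cup\mathcal N$ the trace of $W_\xi$ vanishes, so \eqref{eq:f2} holds there. For $X\in U'$, scaling and the substitution \eqref{eq:kur} turn the integral into
\[
k^d\int e^{ik(X-Z)\cdot\zeta}\,\tilde\beta(X,Z,\zeta)\,d\zeta,
\]
where $\tilde\beta$ is smooth, compactly supported in $\zeta$, and satisfies $\tilde\beta(Z,Z,\zeta)=\beta(\zeta)$. By integration by parts, this differs from $k^d\check\beta(k(X-Z))$ by at most
\[
Ck^d|X-Z|\,(1+k|X-Z|)^{-d-2}.
\]
The $L^2(dZ)$ norm of this bound is $O(k^{d/2-1})$. This proves \eqref{eq:f2} and completes the proof of Lemma~\ref{lem:focus}.\qed

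\end{document}
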